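\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arcsinh}{arcsinh}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cS{{\mathcal S}}
\def\cF{{\mathcal F}}
\def\Cfb{C_{\mathrm{fb}}}
\def\Cze{C_{\mathrm{ze}}}
\def\Eret{E_{\mathrm{ret}}}

\title{Computing Fixed-Length Error Exponents of the Ising Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For alphabets of $q\le 8$ letters, the feedback capacity of the Ising channel is achieved by a retransmission scheme that never errs but has a random duration.
We ask whether this scheme remains optimal when transmission must stop at a fixed time.
At a rate $R$ strictly between the zero-error capacity and the feedback capacity, we prove that it has the best error exponent of all fixed-length feedback codes if and only if $q\le8$ and $R\ge R_q$, for an explicit threshold $R_q$.
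This gives the reliability function in closed parametric form on that interval, which for the ternary channel runs from about $0.845$ to $0.961$ bits.
For the binary channel, we also compute it at every lower rate above the zero-error capacity.
For every $q\ne6$, we show that it tends to $\min\{1,(q-1)/(2\sqrt q)\}$ as the rate decreases to the zero-error capacity.
The proofs combine a sphere-packing bound for channels with intersymbol interference and feedback with Q-graph bounds on their R\'enyi capacity.
\end{abstract}

\section{Introduction}

The feedback capacity of a finite state channel (FSC) is known explicitly in only a few cases.
One of them is the Ising channel of Berger and Bonomi \cite{BB}, which Elishco and Permuter solved for the binary alphabet \cite{EP}.
Aharoni, Sabag and Permuter used reinforcement learning to solve the ternary channel \cite{ASP19}, and later all alphabets of at most eight letters \cite{ASP22}.
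In each case, capacity is achieved by sending every symbol of a shaped stream once or twice, according to the feedback.

This scheme makes no errors, but the time it needs is random.
Under a deadline it can fail, and another code might fail far less often.
The benchmark is the reliability function, that is, the best error exponent of fixed-length feedback codes.

For memoryless channels with feedback, the sphere-packing bound was proved by Nakibo\u{g}lu \cite{Nak} following a sketch of Augustin \cite{Aug}.
It is attained when the zero-error capacity is positive; see \cite{Sahai} and the recent preprint \cite{Zong}.
For FSCs with feedback, a random-coding bound is available \cite{PWG}, and the variable-length exponent is known for ergodic Markov channels whose state is seen at both terminals \cite{CYT}.
These results do not determine the fixed-length exponent of the Ising channel, whose state is controlled by the encoder and hidden from the decoder.
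We know of no earlier computation of it at any rate strictly between the zero-error capacity and the feedback capacity.

We determine exactly when the truncated retransmission scheme has the optimal exponent.
First, we extend Augustin's argument to channels with intersymbol interference (ISI), and express the reliability function through a R\'enyi feedback capacity.
Then, we bound this capacity on finite graphs, using a multiplicative analogue of the Q-graph and duality bounds of \cite{SPP,HSAP}.
The bounds show that the scheme is optimal above a threshold rate and strictly suboptimal below it, even for two or three letters.
The eight-letter limit of \cite{ASP22} appears as the point where this threshold reaches capacity.
Below the threshold, we solve the binary channel, and we find the limiting exponent at the zero-error capacity for every alphabet size except six.

Section~\ref{sec:def} defines the problem and Section~\ref{sec:main} states the results.
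Section~\ref{sec:sp} proves the general formula.
Section~\ref{sec:graphs} develops the graph bounds, which Section~\ref{sec:solution} evaluates.
Section~\ref{sec:conc} concludes with the cases that remain open.

\section{Notation and Problem Definition}\label{sec:def}

\subsection{Notation}
We write $\log$ for the base-two logarithm, $H_2$ for the binary entropy, and $y^t$ for $(y_1,\dots,y_t)$.
A parameter $\rho>0$ always comes with the abbreviations
\[
r=1+\rho,\qquad \alpha=1/r,\qquad \sigma=1+1/\rho,\qquad g=2^{\alpha},\qquad h=1/g .
\]
Relative entropy is $D(P\|T)$, and the R\'enyi divergence is
$D_\alpha(P\|T)=-\sigma\log\sum_yP(y)^\alpha T(y)^{1-\alpha}$.
Replacing $T$ by a mixture that gives it weight $1/J$ increases $D_\alpha$ by at most $\log J$.

We use two standard facts; see \cite[Prop.~1]{Csi} and \cite[Sec.~II-A]{Nak}.
First, $D_\alpha$ is nonincreasing in $\rho$, while $\rho D_\alpha$ is nondecreasing in $\rho$.
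Second, for finitely many distributions $P_i$ on a finite set,
\begin{equation}\label{eq:minimax}
\min_T\max_iD_\alpha(P_i\|T)=\max_{\pi}\ -\frac1\rho\log\sum_y\Big(\sum_i\pi(i)P_i(y)^\alpha\Big)^{r},
\end{equation}
where $T$ and $\pi$ range over probability distributions.

\subsection{ISI channels and fixed-length codes}
An \emph{ISI channel} is a unifilar FSC $W(y|x,s)$, with finite alphabets $\cX,\cY,\cS$, whose state consists of a fixed number of the most recent inputs.
The initial state is known to both terminals.
A \emph{strategy} $\varphi$ of length $n$ chooses the inputs as $x_t=\varphi_t(y^{t-1})$.
Started in state $s$, it induces an output law $W_{\varphi,s}$ on $\cY^n$.

A code of length $n$ and rate $R$ consists of $\lceil2^{nR}\rceil$ strategies and a decoder.
Let $P_e(n,R)$ be the least average error probability of such a code.
The \emph{reliability function} and the \emph{R\'enyi feedback capacity} are
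\begin{equation}\label{eq:defs}
E(R)=\lim_{n\to\infty}-\frac1n\log P_e(n,R),\qquad
C(\rho)=\lim_{n\to\infty}\frac1n\min_T\max_{\varphi,s}D_\alpha(W_{\varphi,s}\|T).
\end{equation}
The existence of these limits is part of Theorem~\ref{thm:general}.
We write $C(\infty)=\lim_{\rho\to\infty}C(\rho)$, and $\Cfb$ for the feedback capacity.

\subsection{Ising channel}
Here $\cX=\cY=\cS$ has $q\ge2$ letters and the state is the previous input.
At each time, an independent fair coin decides whether $Y_t=X_t$ or $Y_t=X_{t-1}$.

The zero-error capacity is $\Cze=\frac12\log q$, as in the binary case \cite{BB}.
Sending every letter twice achieves it.
Conversely, with probability $2^{-n}$ the coins select the current input at odd times and the previous input at even times.
Only $q^{\lceil n/2\rceil}$ output words are then possible, so
\begin{equation}\label{eq:trivial}
P_e(n,R)\ge2^{-n}\big(1-q^{\lceil n/2\rceil}2^{-nR}\big).
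\end{equation}

A \emph{retransmission code} assigns to each message a stream of letters $\nu_1,\nu_2,\dots$, with $\nu_0$ equal to the initial state.
The encoder sends $\nu_i$, and sends it a second time exactly when the first output equals $\nu_{i-1}$.
It stops after $n$ channel uses.
This is the scheme of \cite{EP,ASP19} with a deadline, except that we allow any choice of streams and any decoder.
We define $\Eret(R)$ as in \eqref{eq:defs}, using only these codes.

\section{Main Results}\label{sec:main}

The first theorem reduces the problem to computing $C(\rho)$.

\begin{theorem}\label{thm:general}
Consider an ISI channel that admits a zero-error fixed-length feedback code with two messages.
The limit $C(\rho)$ exists for every $\rho>0$.
For every $R>C(\infty)$, the limit $E(R)$ exists and
\begin{equation}\label{eq:general}
E(R)=\sup_{\rho>0}\rho\,\big(C(\rho)-R\big).
\end{equation}
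\end{theorem}

The other theorems concern the Ising channel.
Let $\lambda=\lambda_\rho>1$ and $\bar\lambda=\bar\lambda_\rho>0$ be the unique solutions of
\begin{equation}\label{eq:lambda}
(\lambda^2-1)\Big(\frac{1+\lambda^{-\rho}}2\Big)^{1/\rho}=q-1,
\qquad
\bar\lambda^2=q+(q-1)(g-1)^\sigma\bar\lambda ,
\end{equation}
and put
\[
K(\rho)=\frac{(g-1)^{-2/\rho}-1}{g}.
\]

\begin{theorem}\label{thm:renyi}
For all $q\ge2$ and $\rho>0$,
\[
\log\lambda_\rho\le C(\rho)\le\log\bar\lambda_\rho ,
\]
and $C(\infty)=\Cze$.
The lower bound is an equality if and only if $q-1\le K(\rho)$.
The function $K$ decreases strictly from $15/2$ to $0$ on $(0,\infty)$.
\end{theorem}

For $q\le8$, let $\rho_q$ solve $K(\rho_q)=q-1$.
For any $q$ and $\rho$, define
\begin{equation}\label{eq:param}
p=\lambda^{-2},\qquad\theta=\frac1{1+\lambda^{\rho}},\qquad
H=H_2(p)+(1-p)\log(q-1),\qquad
R(\rho)=\frac{H}{2-(1-p)\theta}.
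\end{equation}
The threshold rate is $R_q=R(\rho_q)$.

\begin{theorem}\label{thm:main}
Let $\Cze<R<\Cfb$. Then
\begin{equation}\label{eq:Eret}
\Eret(R)=\sup_{\rho>0}\rho\,(\log\lambda_\rho-R),
\end{equation}
and $E(R)=\Eret(R)$ if and only if $q\le8$ and $R\ge R_q$.
For $q\le8$, the function $R(\rho)$ maps $(0,\rho_q]$ bijectively onto $[R_q,\Cfb)$, and on this interval
\begin{equation}\label{eq:curve}
E\big(R(\rho)\big)=\frac{(1-p)\big(1-H_2(\theta)\big)}{2-(1-p)\theta}.
\end{equation}
\end{theorem}

\begin{remark}
For $q=3$, we have $\Cze\approx0.792$, $R_3\approx0.845$ and $\Cfb\approx0.961$, with $\rho_3\approx2.40$ and $E(R_3)\approx0.118$.
For $q=2$, we have $\rho_2\approx6.15$ and $R_2\approx0.512$.
As $\rho\to0$, $\theta$ tends to $1/2$ and $R(\rho)$ becomes the expression $2H/(p+3)$ of \cite{ASP19}.
In the same limit, $\log\bar\lambda_\rho$ becomes the upper bound for $q>8$ in \cite[Thm.~5]{ASP22}.
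\end{remark}

Together with \eqref{eq:general} and Theorem~\ref{thm:renyi}, the next theorem gives the binary reliability function at every $R>1/2$.

\begin{theorem}\label{thm:binary}
For $q=2$ and $\rho\ge\rho_2$, we have $C(\rho)=\log\mu$, where $\mu>\sqrt2$ is the unique solution of
\begin{equation}\label{eq:mu}
\Big(\frac{\mu^3-2\mu}{g^2-1}\Big)^{\rho}\Big(1+\frac{2}{(\mu^2-1)^{\rho}}\Big)=g^2-1 .
\end{equation}
\end{theorem}

The reliability function is infinite below $\Cze$ and finite above it.
The last theorem gives its value just after this jump.
It includes all alphabets with more than eight letters.

\begin{theorem}\label{thm:end}
For every $q\ne6$,
\[
\lim_{R\downarrow\Cze}E(R)=\min\Big\{1,\frac{q-1}{2\sqrt q}\Big\}.
\]
For $q=6$, the limit lies in $[11/12,1]$.
\end{theorem}

\begin{remark}
Equation \eqref{eq:lambda} gives $\lambda^2\le q2^{1/\rho}$, so $\Eret(R)\le1/2$ for $R>\Cze$.
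For $q\ge7$, retransmission therefore loses at least half of the exponent in this limit.
\end{remark}

The exponent \eqref{eq:Eret} is attained by the following fixed-composition version of the scheme in \cite{ASP19}.

\noindent\textbf{Code construction and initialization:}
\begin{itemize}
\item[-] Fix $\rho$, and set $k=\lceil nR/H+\sqrt n\,\rceil$ and $j=\lfloor(1-p)k\rfloor$.
\item[-] Map the messages to distinct streams $\nu_1,\dots,\nu_k$ in which $\nu_i\ne\nu_{i-1}$ for exactly $j$ indices $i$. Set $\hat\nu_0=\nu_0$.
\end{itemize}
\textbf{Encoder:}
\begin{enumerate}
\item Send $\nu_i$. If the output is $\nu_{i-1}$, send $\nu_i$ once more.
\item After the last symbol, repeat $\nu_k$ until time $n$.
\end{enumerate}
\textbf{Decoder:}
\begin{enumerate}
\item If the next output differs from $\hat\nu_{i-1}$, take it as $\hat\nu_i$. Otherwise, take the output that follows it.
\item Declare failure if fewer than $k$ symbols have been recovered at time $n$.
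\end{enumerate}
All errors of this code are detected, whereas the converse applies to arbitrary codes.

\section{Sphere Packing with Feedback}\label{sec:sp}

This section proves Theorem~\ref{thm:general}.

\subsection{R\'enyi feedback capacity}
Let $C_n(\rho)$ be the min--max in \eqref{eq:defs}.
Given any past, the rest of a strategy is a strategy started in some state.
Taking a product of two minimizers therefore gives $C_{n+k}\le C_n+C_k$, so $C(\rho)$ exists.
It lies in $[0,\log|\cY|]$ and is nonincreasing.
Since $\rho C(\rho)$ is nondecreasing, $C$ is also continuous.

\subsection{Converse}
The two main ideas below, averaging over $\rho$ and choosing $\rho$ anew in each subblock, are Augustin's \cite{Aug,Nak}.
We state the bound in a form that also applies to retransmission codes.

\begin{lemma}\label{lem:sp}
For each $\ell$, let $\cF_\ell$ be a finite set of distributions on $\cY^\ell$.
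Let $F\ge0$ be bounded, continuous and nonincreasing on $(0,\infty)$, and suppose that
\[
\limsup_{\ell\to\infty}\frac1\ell\min_T\max_{P\in\cF_\ell}D_\alpha(P\|T)\le F(\rho)\qquad\text{for all }\rho>0 .
\]
Consider codes that can be continued past their deadline so that, given the message and any past of positive probability, the law of the next $\ell$ outputs lies in $\cF_\ell$.
At any rate $R>F(\infty)$, their error probabilities satisfy
\[
\limsup_{n\to\infty}-\frac1n\log P_e\le F^*(R):=\sup_{\rho>0}\rho\,(F(\rho)-R).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $R-2\delta>F(\infty)$.

\emph{Step 1: one test distribution for all $\rho$.}
Choose $\delta=t_1<\dots<t_J<t_{J+1}=\infty$ such that $F$ varies by at most $\delta/2$ on each $[t_i,t_{i+1})$.
Let $T$ give weight $1/2$ to the uniform distribution on $\cY^\ell$, and weight $1/(2J)$ to a minimizer for each $\rho=t_i$.
Fix $\ell$ large.
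By the monotonicity of $D_\alpha$, every $P\in\cF_\ell$ satisfies
\begin{equation}\label{eq:uniform}
D_\alpha(P\|T)\le\ell\,(F(\rho)+\delta)\quad(\rho\ge\delta),\qquad
D_\alpha(P\|T)\le\ell\log(2|\cY|)\quad(\rho>0).
\end{equation}

\emph{Step 2: tilting a subblock.}
Put $E'=F^*(R-2\delta)+\delta\log(2|\cY|)$, and note that $F^*\ge0$.
We claim that for each $P\in\cF_\ell$ there is a distribution $V$ with
\begin{equation}\label{eq:tilt}
D(V\|T)\le\ell(R-\delta),\qquad D(V\|P)\le\ell E'.
\end{equation}
If $D(P\|T)\le\ell(R-\delta)$, take $V=P$.
Otherwise, consider $V_\rho\propto P^\alpha T^{1-\alpha}$.
Substitution gives
\[
D(V_\rho\|P)+\rho D(V_\rho\|T)=\rho D_\alpha(P\|T).
\]
The continuous function $D(V_\rho\|T)$ exceeds $\ell(R-\delta)$ for small $\rho$.
For large $\rho$, it is below this value by the identity and \eqref{eq:uniform}.
Choose $\rho$ for which it equals $\ell(R-\delta)$.
Then $D(V_\rho\|P)=\rho[D_\alpha(P\|T)-\ell(R-\delta)]$.
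This is at most $\ell E'$, by the first bound in \eqref{eq:uniform} if $\rho\ge\delta$ and by the second if $\rho<\delta$.

\emph{Step 3: change of measure.}
Continue the code to $k=\lceil n/\ell\rceil$ subblocks, and let $P_w$ be the output law of message $w$.
Define $V_w$ by replacing each conditional subblock law of $P_w$ with its tilt from \eqref{eq:tilt}.
Under $V_w$, both $\log(V_w/T^{\otimes k})$ and $\log(V_w/P_w)$ are sums of $k$ terms whose conditional means are bounded by \eqref{eq:tilt}.
The terms are uniformly bounded because $\cF_\ell$ is finite.
By Chebyshev's inequality for martingales, for all large $n$ and every $w$, the set
\[
\mathcal G_w=\big\{V_w\le2^{n(R-\delta/2)}T^{\otimes k}\big\}\cap\big\{V_w\le2^{n(E'+\delta)}P_w\big\}
\]
has $V_w$-probability at least $3/4$.
The decoding sets $\mathcal D_w$ are disjoint, so the average of $V_w(\mathcal G_w\cap\mathcal D_w)$ over $w$ is at most $2^{-n\delta/2}\le1/4$.
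The average of $V_w(\mathcal G_w\setminus\mathcal D_w)$ is thus at least $1/2$, and
$P_e\ge\frac12\,2^{-n(E'+\delta)}$.

Finally, $F^*$ is finite and convex on $(F(\infty),\infty)$, hence continuous there. Let $\delta\to0$.
\end{proof}

Taking $\cF_\ell=\{W_{\varphi,s}\}$ and $F=C$ proves the converse in Theorem~\ref{thm:general}.

\subsection{Achievability}
As for memoryless channels \cite[Prob.~5.20]{Gal}, \cite{Sahai}, we first narrow the message down to a short list.
Fix $\rho$.
By mixing over initial states and using \eqref{eq:minimax}, there are a state $s$ and a distribution $\pi$ on strategies of length $n'$ such that
\[
\sum_y\Big(\sum_\varphi\pi(\varphi)W_{\varphi,s}(y)^\alpha\Big)^r\le|\cS|^\rho\,2^{-\rho C_{n'}(\rho)} .
\]
Steer the channel to $s$, draw the strategies of the messages independently from $\pi$, and list the $\lceil\rho\rceil$ most likely messages.
Given the true strategy $\varphi$ and the output $y$, a competitor is at least as likely with probability at most
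\[
\kappa=W_{\varphi,s}(y)^{-\alpha}\sum_{\varphi'}\pi(\varphi')W_{\varphi',s}(y)^\alpha .
\]
The list therefore fails with conditional probability at most $\min\{1,(2^{nR}\kappa)^{\lceil\rho\rceil}\}\le(2^{nR}\kappa)^\rho$.
Averaging gives the bound $|\cS|^\rho2^{\rho(nR-C_{n'}(\rho))}$.

The encoder knows the list through the feedback.
It sends the position of the message in the list by repeated use of the zero-error code, resetting the state before each use.
Steering and resolving the list take a number of channel uses independent of $n$.
Hence $n'=n-O(1)$, and the exponent $\rho(C(\rho)-R)$ is achievable.
This completes the proof of Theorem~\ref{thm:general}. \qed

\section{Bounding the R\'enyi Capacity of the Ising Channel using Q-graphs}\label{sec:graphs}

\subsection{Upper bounds}
A Q-graph \cite{SPP} is a finite graph in which each node $v$ has one successor $vy$ for each output $y$.
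We give each edge a gain $c(v,y)>0$, and each node a vector of weights $u_v(s)>0$.

\begin{lemma}\label{lem:dual}
Suppose that at every node $v$, the vectors $u^y=c(v,y)\,u_{vy}$ satisfy
\begin{equation}\label{eq:cert}
u^s(s)\ge u_v(s),\qquad u^s(x)+u^x(x)\ge g\,u_v(s)\qquad\text{for all }s\text{ and }x\ne s .
\end{equation}
If positive numbers $z_v$ and $\Lambda$ satisfy $\sum_yc(v,y)^\sigma z_{vy}=\Lambda z_v$ for all $v$, then $C(\rho)\le\log\Lambda$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:cert} says that $\sum_yW(y|x,s)^\alpha c(v,y)u_{vy}(x)\ge u_v(s)$ for every input $x$.
Start at any node, and let $c(y^n)$ be the product of the gains along $y^n$.
Iterating along a strategy gives
\[
\sum_{y^n}W_{\varphi,s}(y^n)^\alpha c(y^n)\ge\min u/\max u .
\]
The transition probabilities $T(y|v)=c(v,y)^\sigma z_{vy}/(\Lambda z_v)$ define a law with
$T(y^n)\ge\Lambda^{-n}c(y^n)^\sigma\min z/\max z$.
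Since $1-\alpha=1/\sigma$, we get $D_\alpha(W_{\varphi,s}\|T)\le n\log\Lambda+O(1)$, uniformly in $\varphi$ and $s$.
\end{proof}

\subsection{Lower bounds}
A policy $\pi(x|s,y^{t-1})$ defines a random strategy, by drawing one input independently for each pair $(s,y^{t-1})$.
For this random strategy, the inner sum in \eqref{eq:minimax} is the total mass of a vector $m_n$.
Here $m_0$ is a unit mass at the initial state, and
\[
m_t(x)=\sum_sm_{t-1}(s)\,\pi(x|s,y^{t-1})\,W(y_t|x,s)^\alpha .
\]
We call $J(s,x)=m(s)\pi(x|s)$ the mass moved from $s$ to $x$.
On the Ising channel, the vector after output $y$ is
\begin{equation}\label{eq:mass}
m'(y)=J(y,y)+h\sum_{s\ne y}J(s,y),\qquad m'(x)=hJ(y,x)\quad(x\ne y).
\end{equation}
Let $Z(n)=\sum_{y^n}(\sum_xm_n(x))^r$. By \eqref{eq:minimax},
\begin{equation}\label{eq:primal}
Z(n)=O(\Gamma^n)\quad\Longrightarrow\quad\rho\,C(\rho)\ge-\log\Gamma .
\end{equation}
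Our policies produce finitely many vectors, up to scaling and renaming of letters.
Scaling a vector by $a$ scales its contribution to $Z$ by $a^r$, so the growth of $Z$ is given by a finite linear recursion.

\subsection{The retransmission graph}\label{sec:twophase}
This graph has nodes $A_y$ and $B_y$ for each letter $y$.
The output $y$ leads from $A_y$ to $B_y$.
In every other case, an output $y'$ leads to $A_{y'}$.
We say that the encoder \emph{holds} when its input equals the state.
In a retransmission code, the state at $A_y$ is $y$, and the encoder holds at $B_y$.

Choose $d_1,d_2>0$ with $d_1+d_2=g$.
At both $A_y$ and $B_y$, the state $y$ has weight $1$ and the output $y$ has gain $1$.
All other weights and gains are $d_1$ at $A_y$, and $d_2$ at $B_y$.
The first condition in \eqref{eq:cert} holds with equality.
The second reads as follows:
\[
\begin{array}{l|cc}
 &\text{at }A_y&\text{at }B_y\\\hline
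s=y& d_2+d_1\ge g& d_1+d_2\ge g\\
x=y& d_1^2+1\ge gd_1& d_1d_2+1\ge gd_2\\
s,x\ne y& d_1^2+d_1\ge gd_1& d_1d_2+d_2\ge gd_2
\end{array}
\]
The first row always holds.
Since $g<2$, the other rows hold whenever $d_2\le1$.
The eigenvalue $\Lambda$ of Lemma~\ref{lem:dual} is the positive root of
\begin{equation}\label{eq:eig}
\Lambda^2=1+(q-1)(\Lambda d_1^\sigma+d_2^\sigma),
\end{equation}
with $z_A=1$ and $z_B=(1+(q-1)d_2^\sigma)/\Lambda$.

\section{Analytic Solution for the Ising Channel}\label{sec:solution}

\subsection{R\'enyi capacity -- Proof of Theorem \ref{thm:renyi}}

\subsubsection{The root and the threshold}
The left side of the first equation in \eqref{eq:lambda} is
\[
\Phi_\rho(\lambda)=(\lambda-\lambda^{-1})\Big(\frac{1+\lambda^\rho}2\Big)^{1/\rho}.
\]
It increases from $0$ to $\infty$ on $\lambda>1$, with positive derivative.
It also increases in $\rho$, because its second factor is a power mean.
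Thus $\lambda_\rho$ is unique, smooth and decreasing.
As $\rho\to\infty$, both $\lambda_\rho$ and $\bar\lambda_\rho$ tend to $\sqrt q$.
As $\rho\to0$, $\lambda_\rho$ tends to the root $\lambda_0$ of $(\lambda^2-1)/\sqrt\lambda=q-1$.
We will use \eqref{eq:lambda} and \eqref{eq:param} in the form
\begin{equation}\label{eq:ident}
\Big(\frac{\lambda^2-1}{q-1}\Big)^\rho=2(1-\theta),\qquad
\theta=\lambda^{-\rho}(1-\theta),\qquad
H=2\log\lambda-(1-p)\log\frac{\lambda^2-1}{q-1}.
\end{equation}
Since $g/2=g^{-\rho}$, we have $K(\rho)=\Phi_\rho((g-1)^{-1/\rho})$. Hence
\begin{equation}\label{eq:threshold}
q-1\le K(\rho)\iff\lambda^{-\rho}\ge g-1\iff g(1-\theta)\le1,
\end{equation}
and the three cases of equality coincide.

To see that $K$ decreases, put $\zeta=(\ln2)/(2r)$ and $\psi(\rho)=-\ln(8\sinh^2\zeta)$.
Then $K=e^{\psi/\rho}-h$, $\psi(0)=0$ and $\psi'=2\zeta\coth\zeta/r$.
As $\zeta\coth\zeta$ increases with $\zeta$, the derivative $\psi'$ decreases strictly from $3\ln2$ to $0$.
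So does $\psi/\rho$, while $h$ increases from $1/2$ to $1$.
Thus $K$ decreases strictly from $15/2$ to $0$.

\subsubsection{Upper bounds}
The choice $(d_1,d_2)=(g-1,1)$ in \eqref{eq:eig} gives $C(\rho)\le\log\bar\lambda$.
Now take
\begin{equation}\label{eq:d}
d_1=g\theta,\qquad d_2=g(1-\theta).
\end{equation}
By \eqref{eq:ident},
\[
\lambda d_1^\sigma+d_2^\sigma=(1+\lambda^{-\rho})d_2^\sigma=\big(2(1-\theta)\big)^{1/\rho}=\frac{\lambda^2-1}{q-1},
\]
so $\Lambda=\lambda$.
If $q-1\le K(\rho)$, then $d_2\le1$ by \eqref{eq:threshold}, and $C(\rho)\le\log\lambda$.

\subsubsection{Lower bound and strict improvement}
We use the following policy on the retransmission graph.
At $A_y$, an encoder in state $y$ holds with probability $p$, and otherwise sends a uniformly chosen different letter.
At $B_y$, an encoder in a state other than $y$ returns to $y$ with probability $\eta$.
In all other cases it holds.

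Put $a=h(1-p)/(q-1)$. By \eqref{eq:mass}, three types of vector occur:
\begin{enumerate}
\item at $A_y$, a unit mass at $y$;
\item at $B_y$, mass $p$ at $y$ and mass $a$ at every other letter;
\item at $A_y$, mass $1-\eta$ at $y$ and mass $h\eta$ at one other letter.
\end{enumerate}
The sums $Z$ started from these vectors evolve by the matrix
\[
M(\eta)=\begin{pmatrix}
(q-1)a^r&1&0\\
(p+(q-1)ah\eta)^r&0&(q-1)a^r\\
(q-2)(1-\eta)^ra^r+((1-\eta)a+h\eta)^r&(1-\eta)^r&0
\end{pmatrix}.
\]
Let $\Gamma=\lambda^{-\rho}$.
From \eqref{eq:ident} and \eqref{eq:d},
\[
p^\rho=\Gamma^2,\qquad a^\rho=d_2\Gamma^2,\qquad(q-1)a^r=(1-p)(1-\theta)\Gamma^2=(1-p)\theta\Gamma .
\]
It follows that $M(0)z=\Gamma z$ for the positive vector $z=(1,\Gamma(1-(1-p)\theta),1)^{\mathsf T}$.
By \eqref{eq:primal}, $C(\rho)\ge\log\lambda$.

The matrix $M(0)$ is irreducible.
Its positive left eigenvector $l$ satisfies $l_3=l_2(q-1)ad_2\Gamma$, by the third column.
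Moreover,
\[
M'(0)z=rh\,\big(0,\ (q-1)a\Gamma^2,\ -d_2\Gamma\big)^{\mathsf T}.
\]
The derivative of the Perron eigenvalue at $\eta=0$ therefore has the sign of
\[
l\,M'(0)z=l_2\,rh(q-1)a\Gamma^2\,(1-d_2^2).
\]
If $q-1>K(\rho)$, then $d_2>1$ and this is negative.
A small $\eta>0$ then gives $C(\rho)>\log\lambda$. \qed

\subsection{Coding scheme -- Proof of Theorem \ref{thm:main}}

\subsubsection{The exponent of retransmission codes}
The code in Section~\ref{sec:main} has $\binom kj(q-1)^j=2^{kH-O(\log n)}$ streams, which suffices for large $n$.
Every recovered symbol is correct.
An unchanged symbol takes two channel uses, and a changed symbol takes one or two according to a fair coin.
The total time is thus $N=2k-\mathrm{Bin}(j,1/2)$.
By Markov's inequality and \eqref{eq:ident},
\[
\Pr[N>n]\le\lambda^{\rho(2k-n)}\Big(\frac{1+\lambda^{-\rho}}2\Big)^j
=2^{\rho(kH-n\log\lambda)+O(1)}=2^{-n\rho(\log\lambda-R)+o(n)} .
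\]

For the converse, a retransmission code uses only holds and the first row of the table in Section~\ref{sec:twophase}.
These inequalities are valid for \eqref{eq:d} even when $d_2>1$.
The proof of Lemma~\ref{lem:dual} therefore applies to every subblock of such a code, with the test distribution started at the current node.
Mixing over the $2q$ nodes costs at most $\log(2q)$.
Lemma~\ref{lem:sp} with $F(\rho)=\log\lambda_\rho$ now proves \eqref{eq:Eret}.

\subsubsection{Two concavity properties}
To turn a threshold in $\rho$ into a threshold in $R$, we need the following lemma.
Put $G(\rho)=\rho\log\lambda_\rho$ and $\bar G(\rho)=\rho\log\bar\lambda_\rho$.

\begin{lemma}\label{lem:concave}
We have $G'(\rho)=R(\rho)$. For $q\le8$, $G''<0$ on $(0,\rho_q]$.
For every $q$, $\bar G$ is concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $\xi=\ln\lambda$, $\gamma=\rho\xi=G\ln2$ and $\tau=2-(1-p)\theta$.
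Equation \eqref{eq:lambda} reads $\rho f_1(\gamma/\rho)=f_2(\gamma)$, where
\[
f_1(\xi)=\ln\frac{e^{2\xi}-1}{q-1},\qquad f_2(\gamma)=\ln\frac2{1+e^{-\gamma}} .
\]
The derivatives are $f_1'=2/(1-p)$, $f_1''=-4p/(1-p)^2$, $f_2'=\theta$ and $f_2''=-\theta(1-\theta)$.
Differentiating the equation in $\rho$ gives
\[
\rho\tau\gamma'=2\gamma-(1-p)f_2,\qquad\rho\tau(\xi-\gamma')=(1-p)(f_2-\gamma f_2').
\]
By \eqref{eq:ident}, the first relation says that $G'=H/\tau=R(\rho)$.
A second differentiation gives
\[
(f_1'-f_2')\gamma''=f_2''\,\gamma'^2-f_1''\,(\xi-\gamma')^2/\rho .
\]
Since $f_2(0)=0$, $0\le f_2'\le1/2$ and $0\le-f_2''\le1/4$ on $[0,\infty)$, we have $f_2\le\gamma/2$ and $0\le f_2-\gamma f_2'\le\gamma^2/8$.
Hence
\[
\rho^2\tau^2(f_1'-f_2')\gamma''\le\frac{\gamma^2}{16}\big(p\,\xi\gamma-36\,\theta(1-\theta)\big).
\]
Now $(2^{1/8}-1)^{-1}<11.2<2^{7/2}$, so $K(7)<1$ and $\rho_q<7$.
For $\rho\le\rho_q$, \eqref{eq:threshold} then gives $e^\gamma\le1/(g-1)<12$.
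Thus $\gamma<5/2$ and $\theta(1-\theta)>12/169$.
Also $p\xi=\xi e^{-2\xi}<1/5$.
The right side is therefore negative, and $\gamma''<0$ because $f_1'>f_2'$.

For $\bar G$, write $\epsilon=(g-1)^\sigma$. Solving \eqref{eq:lambda} gives
\begin{equation}\label{eq:arcsinh}
\ln\frac{\bar\lambda}{\sqrt q}=\arcsinh\Big(\frac{q-1}{2\sqrt q}\,\epsilon\Big).
\end{equation}
It suffices to show that $\epsilon$ is concave in $\sigma$.
Indeed, $\log\bar\lambda$ is then concave in $1/\rho$, and its perspective $\bar G$ is concave in $\rho$.

Let $\beta=1/\sigma\in(0,1)$ and $L(\beta)=\ln(2^{1-\beta}-1)$, so that $\ln\epsilon=\sigma L(1/\sigma)$. Then
\[
\frac1\epsilon\frac{d^2\epsilon}{d\sigma^2}=(L-\beta L')^2-\beta^3U^2,\qquad
U=\sqrt{-L''}=\frac{\ln2}{2\sinh((1-\beta)(\ln2)/2)} .
\]
We have $U\le1/(1-\beta)$ and $U'\ge U^2$.
The functions $L-\beta L'$ and $\beta^{3/2}U$ vanish at $0$.
The first has derivative $\beta U^2\ge0$, and
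\[
(\beta^{3/2}U)'-\beta U^2\ge\sqrt\beta\,U\Big(\frac32-\sqrt\beta\,(1-\sqrt\beta)\,U\Big)>0 .
\]
So $0\le L-\beta L'\le\beta^{3/2}U$, as required.
\end{proof}

\subsubsection{Rates above the threshold}
Let $q\le8$.
By \cite[Thm.~3]{ASP22}, $\Cfb=-\frac12\log p_0$, where $p_0\in(0,1)$ solves $(1-p_0)^4=(q-1)^4p_0^3$.
This is $\log\lambda_0=G'(0+)$.
By Lemma~\ref{lem:concave}, $R(\rho)$ decreases strictly from $\Cfb$ to $R_q$ on $(0,\rho_q]$.

We have $G\le\rho C(\rho)\le\bar G$ everywhere.
At $\rho_q$, \eqref{eq:d} gives $d_2=1$, so $G$ and $\bar G$ touch and $\bar G'(\rho_q)=R_q$.
For $R\ge R_q$ and $\rho\ge\rho_q$, the concavity of $\bar G$ yields
\[
\rho\,(C(\rho)-R)\le\bar G(\rho)-\rho R\le G(\rho_q)-\rho_qR .
\]
The supremum in \eqref{eq:general} can thus be restricted to $(0,\rho_q]$, where $\rho C(\rho)=G(\rho)$.
Hence $E(R)=\Eret(R)$.
At the rate $R(\rho)$ the maximizer is $\rho$, so the exponent is $G(\rho)-\rho R(\rho)$.
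This equals \eqref{eq:curve}, by \eqref{eq:ident} and the relation $1-H_2(\theta)=\log(2(1-\theta))-\theta\rho\log\lambda$.

\subsubsection{The remaining cases}
Suppose that $q\ge9$, or that $q\le8$ and $R<R_q$.
First, $E(R)>0$.
To see this, take a long reliable code of rate above $R$, followed by one letter that resets the state.
Repeated use of it is a memoryless channel whose capacity, by Fano's inequality, exceeds $R$ per original channel use.
An outer code then has a positive exponent.

If $\Eret(R)=0$, we are done.
Otherwise, since $R>\Cze$, the supremum in \eqref{eq:Eret} is attained at some $\rho\in(0,\infty)$, and $G'(\rho)=R$.
When $q\le8$, this forces $\rho>\rho_q$.
In both cases $q-1>K(\rho)$, so Theorem~\ref{thm:renyi} gives
$E(R)\ge\rho(C(\rho)-R)>\Eret(R)$. \qed

\subsection{Binary alphabet -- Proof of Theorem \ref{thm:binary}}

\subsubsection{Location of the root}
Put $w=(\mu^3-2\mu)/(g^2-1)$.
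Both $w$ and $w/(\mu^2-1)$ increase from $0$ to $\infty$ on $\mu>\sqrt2$, so \eqref{eq:mu} has a unique root.
Since $K(1)=2+\sqrt2$, we have $\rho>1$ and $g^2-1<1$.
At $\mu^2=1+g$, the left side of \eqref{eq:mu} is $(1+g)^{1-\rho/2}$, which is at most $g^2-1$ because $K(\rho)\le1$.
At $\mu^2=1+g^2$, it exceeds $1$. The root therefore satisfies
\begin{equation}\label{eq:window}
g\le\mu^2-1\le g^2 .
\end{equation}

\subsubsection{Upper bound}
We use a new Q-graph, with nodes $A,B,D$ and their mirror images $\bar A,\bar B,\bar D$ under the exchange of the two letters.
In this proof, set
\[
d_1=\Big(\frac{gw}{\mu^2-1}\Big)^\rho,\qquad d_2=g-d_1,\qquad d_3=w^\rho .
\]
Equation \eqref{eq:mu} says that $gd_1+d_3=g^2-1$.
Hence $0<d_3<1$ and $gd_2=1+d_3$.
The weights, successors and gains are
\[
\begin{array}{c|c|cc}
\text{node}&(u(0),u(1))&\text{output }0&\text{output }1\\\hline
A&(1,d_1)&B,\ \text{gain }1&\bar A,\ \text{gain }d_1\\
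B&(1,d_2)&A,\ \text{gain }1&D,\ \text{gain }1\\
D&(d_3,d_2)&A,\ \text{gain }d_3&B,\ \text{gain }1
\end{array}
\]
All but two of the conditions \eqref{eq:cert} hold with equality.
At $A$ with $s=1$, we need $1+d_1^2\ge gd_1$, which holds since $g<2$.
At $D$ with $s=0$, we need $d_1d_3+d_2\ge gd_3$, which holds since $d_3<1$.

The eigenvalue equations for $\Lambda=\mu$ are
\begin{equation}\label{eq:bineig}
\mu z_A=d_1^\sigma z_A+z_B,\qquad\mu z_B=z_A+z_D,\qquad\mu z_D=d_3^\sigma z_A+z_B .
\end{equation}
The last two have a positive solution with $z_A=1$ and $z_B=(\mu+d_3^\sigma)/(\mu^2-1)$.
The first then follows from
\[
(\mu^2-1)d_1^\sigma+d_3^\sigma=w\,(gd_1+d_3)=\mu^3-2\mu .
\]
By Lemma~\ref{lem:dual}, $C(\rho)\le\log\mu$.

\subsubsection{Lower bound}
Put
\[
\chi=\mu^{-2},\qquad\omega=\frac{1-2\chi}{(1-\chi)(1-h^2)},\qquad
\delta_1=g(\omega+\chi-1),\qquad\delta_2=g\chi(1-\omega).
\]
Condition \eqref{eq:window} is equivalent to $1-\chi\le\omega\le1$.
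Thus $\delta_1,\delta_2\ge0$, and substitution gives $\delta_1+\delta_2=h\omega(1-\chi)\le h\omega$.
The following moves are therefore feasible, with all other mass held:
\[
\begin{array}{l|l|cc}
\text{vector}&\text{mass moved}&\text{output }0&\text{output }1\\\hline
m_A=(1,0)&\omega\text{ from }0\text{ to }1&m_B&h\omega\,m_{\bar A}\\
m_B=(1-\omega,h\omega)&\delta_1\text{ from }1\text{ to }0&\chi\,m_A&m_D\\
m_D=(h\delta_1,h\omega-\delta_1)&\delta_2\text{ from }1\text{ to }0&h^2\omega(1-\chi)\,m_A&\chi\,m_B
\end{array}
\]
The last two columns follow from \eqref{eq:mass}.
Since $h\omega=d_1^{1/\rho}/\mu$ and $h^2\omega(1-\chi)=d_3^{1/\rho}/\mu^3$, the sums $Z$ evolve by the matrix
\[
\begin{pmatrix}d_1^\sigma\mu^{-r}&1&0\\ \mu^{-2r}&0&1\\ d_3^\sigma\mu^{-3r}&\mu^{-2r}&0\end{pmatrix}.
\]
By \eqref{eq:bineig}, it has the positive eigenvector $(z_A,\mu^{-r}z_B,\mu^{-2r}z_D)^{\mathsf T}$ with eigenvalue $\mu^{-\rho}$.
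Now \eqref{eq:primal} gives $C(\rho)\ge\log\mu$. \qed

\subsection{The zero-error endpoint -- Proof of Theorem \ref{thm:end}}

By \eqref{eq:general}, the limit equals $E_*=\sup_\rho\rho\,(C(\rho)-\Cze)$.

\subsubsection{Upper bounds}
Inequality \eqref{eq:trivial} gives $E_*\le1$.
From $e^t-1\le t/(1-t)$ for $0\le t<1$, we get $\epsilon\le g-1\le(\ln2)/\rho$.
Together with \eqref{eq:arcsinh} and $\arcsinh t\le t$, this gives $E_*\le(q-1)/(2\sqrt q)$.
The latter bound is below $1$ exactly when $q\le5$.

\subsubsection{A common estimate}
We use two policies on the retransmission graph.
In both, an encoder at $A_y$ holds if its state is not $y$.
For suitable numbers $a_0,a_1,a_2$, and up to renaming of letters, both act as follows.
\begin{itemize}
\item[-] From a unit mass at $y$, at node $A_y$, the output $y$ gives a fixed vector $m_B$. Any other output gives a point mass $a_0$ at that output.
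\item[-] From $m_B$, two equal outputs give $a_1m_B$. Two different outputs give a point mass of at most $a_2$ at the last output.
\end{itemize}
The corresponding sums satisfy
\begin{align*}
Z_A(n)&=(q-1)a_0^rZ_A(n-1)+Z_B(n-1),\\
Z_B(n)&\le qa_1^rZ_B(n-2)+q(q-1)a_2^rZ_A(n-2).
\end{align*}
Suppose that, as $\rho\to\infty$,
\begin{equation}\label{eq:limits}
\lim a_1=q^{-1},\qquad\lim a_0<q^{-1/2},\qquad\lim a_2<q^{-3/2}.
\end{equation}
Fix $\delta>0$ and let $\Gamma^2=(1+\delta)qa_1^r$.
For large $\rho$, we have $2(q-1)a_0^r\le\Gamma$ and $2(q-1)a_2^r\le\delta a_1^r\Gamma$.
Induction on $n$ then gives $Z_A(n)\le2c\,\Gamma^{n-1}$ and $Z_B(n)\le c\,\Gamma^n$, for some $c$ independent of $n$.
Applying \eqref{eq:primal}, and letting first $\rho\to\infty$ and then $\delta\to0$, we obtain
\begin{equation}\label{eq:endlb}
E_*\ge\limsup_{\rho\to\infty}\ -\frac r2\log(qa_1).
\end{equation}

\subsubsection{Alphabets of at most six letters}
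At $A_y$, an encoder in state $y$ holds with probability $h/(q-1+h)$, and otherwise sends a uniformly chosen different letter.
At $B_y$, in every state, it sends a uniformly chosen different letter with probability $b\in[0,1]$, and otherwise holds.
By \eqref{eq:mass}, every entry of $m_B$ equals $a_0$, and
\[
a_0=\frac h{q-1+h},\qquad a_1=a_0(1-b+hb),\qquad a_2=a_0\Big(a_1+\frac{hb}{q-1}\Big).
\]
Since $h=2^{-1/r}\to1$, condition \eqref{eq:limits} holds if $b<b_q:=(q-1)(q^{-1/2}-q^{-1})$.
In that case \eqref{eq:endlb} gives
\[
E_*\ge\tfrac12\big(1-q^{-1}+b\big).
\]
For $q\le5$, we have $b_q<1$, and $b\uparrow b_q$ gives $E_*\ge(q-1)/(2\sqrt q)$.
For $q=6$, we have $b_q>1$, and $b=1$ gives $E_*\ge11/12$.

\subsubsection{Alphabets of at least seven letters}
At $A_y$, an encoder in state $y$ always sends a uniformly chosen different letter.
Then $m_B$ has mass $h/(q-1)$ at each $s\ne y$, and no mass at $y$.
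At $B_y$, an encoder in state $s$ sends $y$ with probability $1/q$, and otherwise a uniformly chosen letter outside $\{s,y\}$.
After any output, the mass at that output is $h^2/q$, and every other entry is at most $h^2/(q(q-2))$.
We may therefore take
\[
a_0=\frac h{q-1},\qquad a_1=\frac{h^2}q,\qquad a_2=\frac1q\Big(\frac1{q-1}+\frac1{q-2}\Big).
\]
The quantity $\sqrt q\,(\frac1{q-1}+\frac1{q-2})$ decreases in $q$, and equals $\sqrt{847/900}<1$ at $q=7$.
Hence \eqref{eq:limits} holds, and \eqref{eq:endlb} gives $E_*\ge1$. \qed

\section{Conclusions}\label{sec:conc}

Between the zero-error capacity and the feedback capacity, the retransmission scheme for the Ising channel has the optimal fixed-length exponent exactly when $q\le8$ and $R\ge R_q$.
The threshold marks the point at which it begins to pay for the encoder to abandon an undelivered symbol occasionally.
We also computed the binary reliability function at every rate above $1/2$, and the limiting exponent at the zero-error capacity for every $q\ne6$.

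We have not found a closed form for $E(R)$ on $(\Cze,R_q)$ when $3\le q\le8$, or on $(\Cze,\Cfb)$ when $q\ge9$.
There, Theorem~\ref{thm:general} gives a multi-letter formula and Theorem~\ref{thm:renyi} gives explicit bounds.
For $3\le q\le5$, the resulting upper bound is exact at both ends of the missing interval.
The limiting exponent for $q=6$ also remains open.

\end{document}
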